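# Limits of Learning the Qubit Generation Lag from Busy/Idle Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit source with a random generation delay must decide how long to wait before requesting its next qubit. Priyanka, Chatterjee and Kalyani proposed to learn this lag from the busy/idle states of the server. We determine how well any such learner can do over $n$ qubits, compared with the best fixed lag, when it sees the state found by each arriving qubit.

Suppose that decoherence is exponential, that the mean delay $d>0$ is known, and that the service time satisfies $\mathbb E[S^p]\le m^p$ for known $p>1$ and $m>d$. The minimax regret is then of order $n^{(p+1)/(2p)}$ for $p<3$, $n^{2/3}(\log n)^{1/3}$ for $p=3$, and $n^{2/3}$ for $p>3$. Telling the learner which qubits survived does not improve these rates. Telling it the waiting times lowers them to $n^{1/\min(p,2)}$. For every non-exponential reward that is left-continuous and positive at some positive time, there are two systems on one of which a busy/idle learner must incur linear regret. Finally, the proposed Bayesian rule, with its recommended parameters, converges to zero lag whenever the delay can be as long as the service time.

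**Index Terms:** Quantum Communication; Qubit Decoherence; Minimax Regret.

## I. Introduction

Near-term quantum links carry uncoded qubits through very small memories. Generation and transmission both take random amounts of time. A qubit requested too soon decoheres in memory, and one requested too late leaves the link unused.

In [1], this trade-off was modeled by a two-slot queue in which the next job is called a lag $\Delta$ after the previous job enters service. That work gave sufficient conditions for $\Delta=0$ to be the best lag. For unknown distributions, it proposed a Bayesian rule driven by busy/idle states and evaluated it by simulation. We ask how far this approach can be improved by any algorithm with the same observations.

Learning a timer from censored durations was studied in [2], [3]. A busy/idle bit carries less information, since it gives only the side of the timer on which a duration falls. The closest regret result is that of Cesa-Bianchi, Colomboni and Kasy [4]. They obtained the rate $n^{2/3}$, up to logarithms, for a welfare objective that contains an integral of a binary response curve on a bounded interval. As in partial monitoring [5], the learner must play poor actions in order to compare good ones. Our lower bound uses this mechanism too.

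The closest estimation results are those of Lau and Scarlett [6], [7], who estimate a mean from one-bit queries under moment bounds by distributing the queries over geometric scales. Every query has the same cost there, and the critical moment is the second. In the queue, a query at threshold $\Delta$ occupies the link for at least $\Delta$ time units. We show that this moves the critical moment to the third.

### A. Main Contributions

First, we identify the rewards for which learning is possible. Among left-continuous rewards that are positive at some positive time, busy/idle feedback gives sublinear regret on all the moment classes defined below if and only if the reward is exponential or constant. This excludes the polynomial reward considered in [1].

Second, for exponential rewards with a known mean delay and moment bound, we find the minimax regret up to constant factors (Table I). The lower bound holds even if the learner is told which qubits survived. It rests on a perturbation of the service distribution that changes the optimal lag but leaves the distribution of the observations exactly unchanged at every reasonable lag.

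Finally, we prove that the Bayesian rule of [1], with its recommended parameters and the server state read at arrivals, converges to zero lag whenever $\mathbb P(S\le D)>0$.

**Table I.** Order of the minimax regret for $f(T)=e^{-\kappa T}$ and $\mathbb E[S^p]\le m^p$.

| Moment | Busy/idle feedback, with or without survival flags | Waiting-time or full feedback |
|---|---|---|
| $1<p<2$ | $n^{(p+1)/(2p)}$ | $n^{1/p}$ |
| $2\le p<3$ | $n^{(p+1)/(2p)}$ | $n^{1/2}$ |
| $p=3$ | $n^{2/3}(\log n)^{1/3}$ | $n^{1/2}$ |
| $p>3$ | $n^{2/3}$ | $n^{1/2}$ |

### B. Organization

Section II defines the queue, the feedback and the regret. Section III gives the results, and Section IV works out an example. Section V concludes. The main lower bound is proved in the Appendix.

## II. System Model

We use the queue of [1]. The service times $S_0,S_1,\dots$ and the delays $D_1,D_2,\dots$ are independent i.i.d. sequences of non-negative variables with finite means, and $d=\mathbb E[D]>0$. We call the pair of distributions a *system*. A job with sojourn time $T$ earns $f(T)$, where $f:[0,\infty)\to[0,\infty)$ is non-increasing.

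Cycle $i$ begins when job $i-1$ enters service. At that moment the controller fixes a lag $\Delta_i\ge0$, and job $i$ arrives $\Delta_i+D_i$ time units later. Define
$$U_i=(S_{i-1}-D_i)^+,\qquad W_i=(U_i-\Delta_i)^+,\qquad Y_i=\mathbf 1\{U_i>\Delta_i\}.$$
Thus $W_i$ is the waiting time of job $i$, and $Y_i=1$ when the job finds the server busy. The cycle lasts $\Delta_i+D_i+W_i$.

For a fixed lag $x$, the mean wait, mean cycle length and mean reward are
$$V(x)=\mathbb E[(U-x)^+],\qquad h(x)=d+x+V(x),\qquad R(x)=\mathbb E\big[f\big(S'+(U-x)^+\big)\big],$$
where $S'$ is a service time independent of $U$. The function $h(x)=d+\mathbb E[\max(U,x)]$ is non-decreasing. The reward rate is $G(x)=R(x)/h(x)$, and $G^*=\sup_{x\ge0}G(x)$.

The regret of a learner is
$$\mathrm{Reg}_n=\mathbb E\sum_{i=1}^n\ell(\Delta_i),\qquad \ell(x)=G^*h(x)-R(x)\ge0 .$$
Since $\Delta_i$ is independent of $(S_{i-1},D_i,S_i)$, this is the expected reward that the rate $G^*$ would earn in the time used, minus the expected reward actually earned.

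*Feedback.* A learner may randomize, and it remembers its own lags. In addition, it sees one of the following before choosing $\Delta_i$.

1. *Busy/idle feedback:* $Y_j$ for $j<i$.
2. *Busy/idle feedback with survival flags*, for $f(T)=e^{-\kappa T}$: the same bits, and a flag for each departed job $j\le i-2$. Given the sojourn times, the flags are drawn independently and equal $1$ with probability $e^{-\kappa(W_j+S_j)}$. This models an erasure channel with acknowledgments.
3. *Waiting-time feedback:* $W_j$ for $j<i$.
4. *Full feedback:* $(S_{j-1},D_j)$ for $j<i$.

The first two models give the learner no timestamps. The instant at which the server state is read is not specified in [1], and we take it to be the arrival instant.

*Moment classes.* For $p>1$ and $m>d$, let $\mathcal C_p$ be the set of systems with $\mathbb E[D]=d$ and $\mathbb E[S^p]\le m^p$. The learner knows $f,d,m,p$ and $n$. The *minimax regret* is the infimum over learners of $\sup_{\mathcal C_p}\mathrm{Reg}_n$.

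## III. Analytical Approach

We start with a general reward and then turn to $f(T)=e^{-\kappa T}$.

### A. Regret with general function f(T)

**Theorem 1.** *Let $f$ be left-continuous, positive at some $t>0$, and not of the form $f(0)e^{-\kappa t}$ with $\kappa\ge0$. There are two systems, with the same constant delay and two-point service distributions, and a constant $c>0$ with the following property. For every $n$, every learner with busy/idle or waiting-time feedback has $\mathrm{Reg}_n\ge cn$ on at least one of them.*

*Proof.* Suppose that $f(s+w)f(0)=f(s)f(w)$ for all $s,w\ge0$. Then $f/f(0)$ is a positive monotone solution of Cauchy's exponential equation, and so it is exponential. Hence the equation fails for some $s,w>0$. Necessarily $f(s)>0$, since otherwise both sides vanish.

Put $s_1=0$ and $s_2=s$. For $j=1,2$ define
$$\psi_j(x)=\frac{f(s_j+w-x)}{f(s_j)}\quad(0\le x\le w),\qquad v_j(\lambda)=\max_{0\le x\le w}\{\psi_j(x)-\lambda x\}.$$
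Each $\psi_j$ is non-decreasing and right-continuous. It is therefore upper semicontinuous, and the maximum exists.

The functions $v_j$ are convex and Lipschitz, with $v_1(0)=v_2(0)=1$. As $\lambda\to\infty$ they tend to $\psi_1(0)$ and $\psi_2(0)$, which differ. Hence there is a $\lambda>0$ at which both are differentiable and their derivatives differ. At this $\lambda$, any maximizer for $v_j$ equals $-v_j'(\lambda)$, so the two problems have no common maximizer. By semicontinuity,
$$\delta:=\min_{0\le x\le w}\sum_{j=1}^2\big[v_j(\lambda)-\psi_j(x)+\lambda x\big]>0 .$$

Take $q>0$ small, and let $D\equiv d=1/(\lambda q)\ge s$. In system $j$, let $S=s_j$ with probability $1-q$ and $S=d+w$ with probability $q$. In both systems $U$ equals $w$ with probability $q$ and is $0$ otherwise. The lags chosen by the learner therefore have the same distribution in both.

Let $\phi_j(y)=\mathbb E_j[f(S+y)]=f(s_j+y)+O(q)$. Uniformly in $x\in[0,w]$,
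$$G_j(x)=\frac{(1-q)\phi_j(0)+q\phi_j(w-x)}{d+(1-q)x+qw}
=\frac{\phi_j(0)}{d}\Big[1+q\big(\psi_j(x)-\lambda x-1\big)+O(q^2)\Big].$$
For $x>w$ we have $G_j(x)\le G_j(w)$. Thus, for a sufficiently small fixed $q$ and all $x\ge0$,
$$\sum_{j=1}^2\frac{d}{\phi_j(0)}\big(G_j^*-G_j(x)\big)\ge\frac{q\delta}{2}.$$
Since $h\ge d$, it follows that $\ell_1(x)+\ell_2(x)\ge\frac12q\delta\min_j\phi_j(0)>0$. Summing over the $n$ lags proves the theorem. ∎

The theorem covers the polynomial reward $(1+T)^{-\gamma}$, a hard deadline $\mathbf 1\{T\le t_0\}$ with $t_0>0$, and the depolarizing fidelity $\frac14+\frac34e^{-\kappa T}$. For such rewards, the cost of waiting depends on the lengths of services that end before the next job can arrive. Arriving jobs never observe those lengths.

### B. Regret with exponential function f(T)

In this subsection, the next, and the Appendix, $f(T)=e^{-\kappa T}$ with $\kappa>0$. The letters $c,C$ denote positive constants that depend only on $\kappa,d,m,p$ and may change between occurrences. Write
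$$M=\mathbb E[e^{-\kappa S}],\qquad r(x)=\mathbb E\big[e^{-\kappa(U-x)^+}\big],\qquad g=\frac rh,\qquad g^*=\sup_{x\ge0} g(x),\qquad A=(d+m)e^{\kappa m}.$$
Then $G=Mg$ and $\ell=M(g^*h-r)$.

**Theorem 2.** *Fix $\kappa>0$, $m>d>0$ and $p>1$. Under busy/idle feedback, with or without survival flags, the minimax regret over $\mathcal C_p$ is $\Theta(\rho_p(n))$ as $n\to\infty$, where*
$$\rho_p(n)=\begin{cases}n^{(p+1)/(2p)},&1<p<3,\\ n^{2/3}(\log n)^{1/3},&p=3,\\ n^{2/3},&p>3.\end{cases}$$
*The lower bound holds with a known constant delay. For $p>3$, it holds with service times bounded by $d+8A$.*

The lower bound is proved in the Appendix. For the upper bound, we convert a bounded non-negative estimate $\hat V$ of $V$ into the estimate
$$\hat g(x)=\frac{1-\kappa\hat V(x)+\kappa^2\int_0^\infty e^{-\kappa y}\,\hat V(x+y)\,dy}{d+x+\hat V(x)}.\tag{1}$$

> **Algorithm 1: Power-law probing**
>
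> 1. Set $\varepsilon=\rho_p(n)/n$, $L=\varepsilon^{-1/(p-1)}$, $Z=\int_0^L(1+u)^{1-p}\,du$ and $N=\lceil Z/\varepsilon^2\rceil$.
> 2. In the first $\min(N,n)$ cycles, draw the lags independently from the density $\pi(u)=(1+u)^{1-p}/Z$ on $[0,L]$.
> 3. If cycles remain, form $\hat V(x)=\frac1N\sum_{i\le N}Y_i\mathbf 1\{\Delta_i>x\}/\pi(\Delta_i)$ and compute (1).
> 4. In all remaining cycles, use a lag $\hat\Delta\in[0,A]$ with $\hat g(\hat\Delta)\ge\sup_{[0,A]}\hat g-\varepsilon$.

*Proof of the upper bound.* We use Lemmas 1 and 2, which follow this proof. Let $n\ge2$, so that $\varepsilon\le1\le L$.

We have $V(x)=\int_x^\infty\mathbb P(U>u)\,du$ and $\mathbb E[\hat V(x)]=\int_{\min(x,L)}^L\mathbb P(U>u)\,du$. The bias is therefore at most
$$V(L)\le m^pL^{1-p}=m^p\varepsilon .$$
The weights $\xi_i=Y_i/\pi(\Delta_i)$ satisfy
$$\mathbb E[\xi_i^2]=Z\int_0^L\mathbb P(U>u)(1+u)^{p-1}\,du\le Z(1+m)^p .$$
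Lemma 2 gives $\mathbb E\sup_{x\ge0}|\hat V(x)-V(x)|\le C\varepsilon$. By Lemma 1, $\mathbb E[\ell(\hat\Delta)]\le C\varepsilon$, so Step 4 contributes at most $Cn\varepsilon=C\rho_p(n)$.

Since $Z\ge2^{1-p}$, we have $N\le CZ/\varepsilon^2$. By Lemma 1(b), Step 2 contributes at most
$$CN\int_0^L(1+u)\pi(u)\,du\le\frac{C}{\varepsilon^2}\int_0^L(1+u)^{2-p}\,du .$$
The last integral is $O(1)$ for $p>3$ and $O(\log n)$ for $p=3$. For $p<3$ it is $O(L^{3-p})$, with $L=n^{1/(2p)}$. In each case the contribution is $O(\rho_p(n))$. ∎

**Lemma 1.** *For every system in $\mathcal C_p$:*

*(a) $e^{-\kappa m}\le M\le1$ and $1/A\le g(0)\le g^*\le1/d$. The value $g^*$ is attained in $[0,A]$.*

*(b) $\ell(x)\le C(1+x)$ for all $x\ge0$; $\ell(x)\le C(g^*-g(x))$ for $x\le A$; and $\ell(x)\ge cx$ for $x\ge2A$.*

*(c) For every $x_0\ge0$, the estimate (1) satisfies $\sup_{x\ge x_0}|\hat g-g|\le C\sup_{x\ge x_0}|\hat V-V|$.*

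*Proof.* Since $\mathbb E[U]\le\mathbb E[S]\le m$, Jensen's inequality gives $M\ge e^{-\kappa m}$ and $r(0)\ge e^{-\kappa m}$. Also, $d+x\le h(x)\le d+m+x$. Thus $g(0)\ge1/A$ and $g(x)\le1/(d+x)$. As $g$ is continuous, this proves (a) and the two upper bounds in (b). For $x\ge2A$,
$$g^*h(x)-r(x)\ge x/A-1\ge x/(2A).$$

For (c), Taylor's formula gives, for $z\ge0$,
$$e^{-\kappa z}=1-\kappa z+\kappa^2\int_0^\infty e^{-\kappa y}(z-y)^+\,dy .$$
Taking $z=(U-x)^+$ shows that the numerator $\hat r$ and denominator $\hat h$ of (1) equal $r$ and $h$ when $\hat V=V$. Since
$$\hat g-g=\frac{(\hat r-r)-g(\hat h-h)}{\hat h}\qquad\text{and}\qquad\hat h\ge d,$$
part (c) holds with $C=(2\kappa+1/d)/d$. ∎

The next lemma is a standard maximal inequality.

**Lemma 2.** *Let $(X_i,\xi_i)$ be i.i.d. real pairs with $\xi_i\ge0$ and $\mathbb E[\xi_1^\tau]<\infty$, where $1<\tau\le2$. Then*
$$\mathbb E\sup_x\Big|\frac1N\sum_{i=1}^N\xi_i\mathbf 1\{X_i>x\}-\mathbb E\big[\xi_1\mathbf 1\{X_1>x\}\big]\Big|\le4N^{1/\tau-1}\,\mathbb E[\xi_1^\tau]^{1/\tau}.$$
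*The same bound holds, over $x\ge0$, with $(\xi_i-x)^+$ in place of $\xi_i\mathbf 1\{X_i>x\}$.*

*Proof.* By symmetrization, the left side is at most $\frac2N\mathbb E\sup_x|\sum_i\zeta_i\xi_i\mathbf 1\{X_i>x\}|$, where the $\zeta_i$ are independent uniform signs. Condition on the data and order the terms by decreasing $X_i$. Each sum is then a partial sum of a martingale. By Doob's inequality, the expected maximum is at most
$$2\Big(\sum_i\xi_i^2\Big)^{1/2}\le2\Big(\sum_i\xi_i^\tau\Big)^{1/\tau}.$$
Jensen's inequality gives the first claim. For the second, let $X_i$ be uniform on $[0,\xi_i]$ given $\xi_i$, and apply Jensen's inequality conditionally on the $\xi_i$. ∎

**Corollary 1.** *Fix $p>1$, and let $f$ be left-continuous and positive at some $t>0$. The minimax regret under busy/idle feedback is $o(n)$ for all $m>d>0$ if and only if $f(t)=f(0)e^{-\kappa t}$ for some $\kappa\ge0$.*

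*Proof.* Necessity follows from Theorem 1, with $m=d+w$. Sufficiency follows from Theorem 2 when $\kappa>0$. When $\kappa=0$, zero lag is optimal because $h$ is non-decreasing. ∎

### C. Waiting-time feedback as a benchmark

To isolate the price of seeing only a bit, we determine the regret when waiting times are recorded. The algorithm combines three known devices: elimination from one side [8], median-of-means estimation as used in [9], and confidence levels that depend on the horizon [10].

**Theorem 3.** *In the setting of Theorem 2, the minimax regret under waiting-time feedback is $\Theta(n^{1/\tau})$, where $\tau=\min(p,2)$. The same holds under full feedback.*

*Proof.* The Appendix proves the lower bound for full feedback. We prove the upper bound for waiting-time feedback.

Let $J=\lceil\log_2(n+1)\rceil$. Phase $j=0,\dots,J-1$ uses one lag $x_j\in[0,A]$ for $2^j$ cycles. We start with $x_0=0$ and stop after cycle $n$. Put
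$$t_j=4(J-j),\qquad \eta_j=C_0\,(t_j/2^j)^{1-1/\tau},$$
where $C_0\ge1/d$ is a large constant.

If $2^j<t_j$, set $\tilde g_j=0$. Otherwise, form $t_j$ disjoint groups of $\lfloor2^j/t_j\rfloor$ observations from phase $j$. In each group, estimate $V(x)$ for $x\ge x_j$ by the average of
$$\big(W_i-(x-x_j)\big)^+=(U_i-x)^+,$$
and apply (1). Let $\tilde g_j$ be the pointwise lower median of these continuous functions. In both cases, let $x_{j+1}$ be the smallest $x\in[x_j,A]$ with
$$\tilde g_j(x)\ge\max_{[x_j,A]}\tilde g_j-2\eta_j .$$

Write $e_j=\max_{[x_j,A]}|\tilde g_j-g|$. If $2^j<t_j$, then $e_j\le1/d\le\eta_j$. Otherwise, condition on the earlier phases. For large $C_0$, Lemmas 1 and 2 bound the expected uniform error of each group by $\eta_j/16$. If $e_j>y\eta_j$, at least half the groups have error above $y\eta_j$. Hence, for $y\ge1$,
$$\mathbb P(e_j>y\eta_j)\le2^{t_j}(16y)^{-t_j/2}\le2^{-t_j}y^{-2}.$$
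Integrating gives $\mathbb E[e_j\mathbf 1\{e_j>\eta_j\}]\le2\eta_j2^{-t_j}$ and $\mathbb E[e_j]\le2\eta_j$.

Let $b_j=\max_{[x_j,A]}g$, so that $b_0=g^*$. If $e_j\le\eta_j$, every maximizer of $g$ on $[x_j,A]$ lies in $[x_{j+1},A]$. A maximizer of $\tilde g_j$ always lies there. Therefore
$$b_{j+1}\ge b_j-2e_j\mathbf 1\{e_j>\eta_j\},\qquad g(x_{j+1})\ge b_j-2\eta_j-2e_j .$$
These inequalities yield
$$\mathbb E[g^*-g(x_{j+1})]\le6\eta_j+4\sum_{k<j}\eta_k2^{-t_k}.$$
Using Lemma 1(b) and $2^J2^{-t_k}\le2^k$, we obtain
$$\mathrm{Reg}_n\le C+C\sum_{j<J}2^j\eta_j\le C+C\sum_{j<J}2^{j/\tau}(J-j)^{1-1/\tau}\le Cn^{1/\tau}.\qquad∎$$

### D. Limit of the Bayesian estimate of Δ

The rule of [1, Algorithm 1], with the recommended values $\epsilon_{\rm idle}=3$ and $\epsilon_{\rm busy}=1$, can be written as follows. Start from $\alpha_0=\beta_0=1$. In cycle $i$, draw a Gamma variable $\Gamma_i$ with shape $\alpha_{i-1}$ and rate $1$, and use the lag $\Delta_i=\beta_{i-1}/\Gamma_i$. If $i=1$ or $Y_i=Y_{i-1}$, set
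$$\beta_i=\beta_{i-1}+\Delta_i,\qquad \alpha_i=\alpha_{i-1}+3-2Y_i .$$
Otherwise leave both parameters unchanged. It is stated in [1] that the estimate approaches the optimal lag. The next theorem shows that this fails in general.

**Theorem 4.** *If $\mathbb P(S\le D)>0$, this rule satisfies $\Delta_i\to0$ almost surely. For continuous $f$, its regret therefore grows at least linearly unless zero lag is optimal.*

*Proof.* Let $I$ be the set of cycles in which an update is made with $Y_i=0$. The events $\{U_{2k-1}=U_{2k}=0\}$ are independent and have the same positive probability. Each forces $2k\in I$, whatever the lags are. Thus, almost surely, $I$ has positive lower density and $\liminf_i\alpha_i/i>0$. Also, $\alpha_i\le1+3i$.

The twelfth central moment of a rate-one Gamma variable with shape $\alpha\ge1$ is $O(\alpha^6)$. The variable therefore deviates from $\alpha$ by more than $\alpha^{2/3}$ with probability $O(\alpha^{-2})$. By the conditional Borel–Cantelli lemma, almost surely $|\Gamma_i-\alpha_{i-1}|\le\alpha_{i-1}^{2/3}$ for all large $i$.

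An update multiplies $\beta$ by $1+1/\Gamma_i$ and $\alpha$ by $1+(3-2Y_i)/\alpha_{i-1}$. Consequently, almost surely,
$$\log\frac{\beta_i}{\alpha_i}-\log\frac{\beta_{i-1}}{\alpha_{i-1}}=-\frac{2\cdot\mathbf 1\{i\in I\}}{\alpha_{i-1}}+O(i^{-4/3}).$$
The error terms are summable, while $\sum_{i\in I}1/\alpha_{i-1}=\infty$. Hence $\beta_i/\alpha_i\to0$, and so $\Delta_i\to0$.

If $f$ is continuous, so is $\ell$. Fatou's lemma then gives $\liminf_n\mathrm{Reg}_n/n\ge\ell(0)$. ∎

## IV. Numerical Example

Take exponential service with mean $1$ and exponential delay with mean $1/3$, close to the first case simulated in [1], and choose $\kappa=10$. Then $\mathbb P(U>x)=\frac34e^{-x}$, and a job that finds the server busy waits an exponential time with mean $1$. Hence
$$g(x)=\frac{1-\frac{15}{22}e^{-x}}{\frac13+x+\frac34e^{-x}},\qquad g(0)\approx0.294,\qquad g(1)\approx0.466 .$$
By Theorem 4, the Bayesian rule converges to a lag that earns less than $64\%$ of the optimal rate. Algorithm 1 uses the same feedback and, run with $p=4$ and $m=3$, has regret $O(n^{2/3})$ on this system.

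## V. Conclusion

Under the mild regularity assumed in Corollary 1, the states seen by arriving jobs suffice to learn the lag on all moment classes only when the reward is exponential or constant. For exponential rewards, the optimal regret changes form at the third moment of the service time and is never of smaller order than $n^{2/3}$. Survival flags do not change its order, whereas recording waiting times attains the full-feedback rate.

Our algorithms use the mean delay and the moment bound, and they assume fixed distributions. We have not determined the cost of adapting to an unknown $p$ or to drift.

## Appendix: Proof of the Lower Bounds in Theorems 2 and 3

We construct a system in which the lags $0$ and $w$ are both optimal, and we break the tie in two ways by perturbing the far tail. Throughout, $D\equiv d$ and $S=d+U$, so a system is specified by the law of $U\ge0$.

### Step 1: The distributions

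Let $w=(m-d)/2$. Fix a constant $b\in(0,1/16]$ such that
$$6\cdot4^p\,b\le w^p,\qquad \frac{4b}{(2A)^p}\le\frac{w}{2m+w}.\tag{2}$$
The construction has parameters $a\ge2A$, an integer $K\ge1$, and $\varepsilon>0$. For $k=1,\dots,K$, put
$$a_k=5^{k-1}a,\qquad \mu_k=\frac{b}{Ka_k^p},\qquad \gamma_k=\frac{\varepsilon a_k^{p-1}}2 .$$
We require
$$\varepsilon a_K^{p-1}\le1,\tag{3}$$
so that $\gamma_k\le1/2$ for all $k$.

Block $k$ consists of the points $a_k,2a_k,3a_k,4a_k$. The blocks are disjoint and lie above $w$. The law $P_0$ gives mass $\mu_k$ to each point of block $k$. By (2), the blocks have total mass $\bar\mu\le w/(2m+w)\le1/2$. The law $P_0$ also gives mass $\theta$ to $0$ and mass $1-\bar\mu-\theta$ to $w$, where $\theta$ is chosen in Step 2.

Let $z_k=e^{-\kappa a_k}$, and define coefficients $\sigma_{kj}\in[-1,1]$ by
$$Q_k(z)=\tfrac13\,z(z-1)(z-z_k)(z-z_k^2)=\sum_{j=1}^4\sigma_{kj}z^j .$$
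The laws $P_\pm$ agree with $P_0$ at $0$ and $w$, and satisfy
$$P_\pm(\{ja_k\})=\mu_k(1\pm\gamma_k\sigma_{kj}).$$
The roots of $Q_k$ give
$$\sum_{j=1}^4\sigma_{kj}\,e^{-t\kappa ja_k}=0\qquad(t=0,1,2).\tag{4}$$
The case $t=0$ shows that $P_\pm$ are probability laws. The case $t=1$ shows that all three systems have the same $M$.

The means do change. Since $Q_k'(1)=(1-z_k)(1-z_k^2)/3\ge c$,
$$\mathbb E_\pm[U]=\mathbb E_0[U]\pm\delta,\qquad \delta=\sum_{k=1}^K\mu_k\gamma_ka_kQ_k'(1)=\frac{b\varepsilon}{2K}\sum_{k=1}^KQ_k'(1)\ge c\varepsilon .\tag{5}$$

Under each of the three laws,
$$\mathbb E\big[U^p\mathbf 1\{U\ge a\}\big]\le\sum_k6\mu_k(4a_k)^p\le w^p .$$
Minkowski's inequality gives $\mathbb E[S^p]^{1/p}\le d+2w=m$. All three systems thus belong to $\mathcal C_p$, for every $\theta\in[0,1-\bar\mu]$.

### Step 2: A tie between two lags

Subscripts on $r,h,g,\ell$ refer to the three laws. Write $H_0=h_0(0)\le m$ and $H_1=h_0(w)=H_0+\theta w$.

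At $\theta=0$ we have $H_1=H_0$ and $r_0(0)<r_0(w)$, so $g_0(0)<g_0(w)$. At $\theta=1-\bar\mu$ we have $r_0(0)\ge1-\bar\mu$ and $r_0(w)\le1$, so
$$\frac{g_0(0)}{g_0(w)}\ge(1-\bar\mu)\Big(1+\frac w{2m}\Big)\ge1 .$$
By continuity, we may fix $\theta$ with $g_0(0)=g_0(w)$.

On each of $[0,w]$ and $[w,a]$, the function $r_0$ is convex and $h_0$ is affine and positive. Their ratio is therefore maximized at an endpoint. For $x\ge a$, we have $g_0(x)\le1/(2A)<g_0(0)$. Hence $g_0^*=g_0(0)=g_0(w)$.

Counting only the atom at $w$, we also obtain
$$\big(\tfrac12-\theta\big)(1-e^{-\kappa w})\le r_0(w)-r_0(0)=g_0^*\,\theta w\le\frac{\theta w}d .$$
It follows that $\theta\ge c$.

### Step 3: No lag is good for both perturbations

We claim that there is a constant $c_1>0$ such that
$$\ell_+(x)+\ell_-(x)\ge c_1\varepsilon\qquad\text{for all }x\ge0.\tag{6}$$
For $x>a$, this follows from Lemma 1(b), because (3) gives $\varepsilon\le(2A)^{1-p}$.

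For $x\le a$, equations (4) and (5) give $r_\pm(x)=r_0(x)$ and $h_\pm(x)=h_0(x)\pm\delta$. Evaluating $g_+$ at $w$ and $g_-$ at $0$ shows that
$$g_+^*\ge\frac{g_0^*H_1}{H_1+\delta},\qquad g_-^*\ge\frac{g_0^*H_0}{H_0-\delta}.$$
Put $H=h_0(x)\ge H_0$. Since $r_0(x)\le g_0^*H$,
$$\begin{aligned}\frac{\ell_+(x)+\ell_-(x)}{Mg_0^*}&\ge\frac{H_1(H+\delta)}{H_1+\delta}+\frac{H_0(H-\delta)}{H_0-\delta}-2H\\
&=\delta\Big[\frac{H_1-H}{H_1+\delta}+\frac{H-H_0}{H_0-\delta}\Big]\\
&\ge\frac{\delta\,(H_1-H_0)}{H_1+\delta}.\end{aligned}$$
The last step uses $H\ge H_0$ and $0<H_0-\delta\le H_1+\delta$. Finally, $H_1-H_0=\theta w\ge c$ and $H_1+\delta=h_+(w)\le m+w$. Together with (5) and Lemma 1(a), this proves (6).

Fix a learner. Let $\mathbb P_\pm$ be the laws of its lags and observations over $n$ cycles, and let $\mathrm{Reg}_n^\pm$ be its regrets. Let $\mathcal E$ be the event that $\sum_i\ell_+(\Delta_i)\ge c_1n\varepsilon/2$. Outside $\mathcal E$, (6) gives $\sum_i\ell_-(\Delta_i)\ge c_1n\varepsilon/2$. If $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le1/2$, Pinsker's inequality gives $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge1/2$. Hence
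$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\tfrac12\quad\Longrightarrow\quad\mathrm{Reg}_n^++\mathrm{Reg}_n^-\ge\frac{c_1n\varepsilon}4 .\tag{7}$$

### Step 4: The information in one cycle

We give the learner more than Theorem 2 allows. At the end of cycle $i$, it sees $Y_i$, and it sees the exact value of $U_i$ if $Y_i=0$. It also sees two conditionally independent bits $F_i'$ and $F_i''$, with means $e^{-\kappa W_i}$ and $e^{-\kappa S_{i-1}}$. The survival flag of job $j$ can be realized as $F_j'F_{j+1}''$, which is available before cycle $j+2$. A lower bound for this feedback therefore suffices. The feedback also determines the server state at every instant of the cycle up to the arrival, so the bound does not depend on which of these instants is used to read the state.

Given the lag $x$, the observation is obtained from $U$ through a Markov kernel that is the same in both systems. When $U=u>x$, the probability of each outcome is a linear combination of $1$, $e^{-\kappa u}$ and $e^{-2\kappa u}$. By (4), the perturbation of a block with $a_k>x$ has no effect on the law of the observation.

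Remove the perturbations of these blocks. Apply the data-processing inequality, and then the bound $\mathrm{KL}\le\chi^2$. The divergence between the two observation laws is at most
$$\sum_{k:\,a_k\le x}4\,\frac{(2\gamma_k\mu_k)^2}{\mu_k/2}=\frac{8b\varepsilon^2}{K}\sum_{k:\,a_k\le x}a_k^{p-2}.\tag{8}$$

Suppose that $K=1$ or $p=3$. Then, by Lemma 1(b),
$$\sum_{k:\,a_k\le x}a_k^{p-2}=a^{p-3}\sum_{k:\,a_k\le x}a_k\le\tfrac54\,a^{p-3}\,x\,\mathbf 1\{x\ge a\}\le Ca^{p-3}\ell_+(x).$$
The chain rule for divergence now gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{C\varepsilon^2a^{p-3}}K\,\mathrm{Reg}_n^+ .$$
Either this divergence exceeds $1/2$, or (7) applies. In both cases,
$$\max\{\mathrm{Reg}_n^+,\mathrm{Reg}_n^-\}\ge c\min\Big\{n\varepsilon,\ \frac{Ka^{3-p}}{\varepsilon^2}\Big\}.\tag{9}$$

### Step 5: Choice of parameters

For Theorem 2, take $\varepsilon=\rho_p(n)/n$ and choose $K$ and $a$ as follows.

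| Case | $K$ | $a$ | $\varepsilon a_K^{p-1}$ |
|---|---|---|---|
| $1<p<3$ | $1$ | $n^{1/(2p)}$ | $1$ |
| $p=3$ | $\lceil\frac1{12}\log_5n\rceil$ | $2A$ | $O\big(n^{-1/6}(\log n)^{1/3}\big)$ |
| $p>3$ | $1$ | $2A$ | $O(n^{-1/3})$ |

For large $n$, we have $a\ge2A$ and (3) holds. In each row, both terms in (9) are of order $\rho_p(n)$. In the last row, $S\le d+8A$. This proves the lower bound in Theorem 2.

For Theorem 3, take $K=1$ and $\varepsilon=n^{-1/2}a^{1-p/2}$, with $a=2A$ if $p\ge2$ and $a=n^{1/p}$ if $p<2$. Again $a\ge2A$ and (3) hold for large $n$. Full feedback reveals $U_i$, and the calculation in (8) gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le n\,\chi^2(P_+\|P_-)\le8b\,n\varepsilon^2a^{p-2}=8b\le\tfrac12 .$$
By (7), the regret on one of the two systems is at least $cn\varepsilon$, which is of order $n^{1/\min(p,2)}$. ∎

## References

[1] P. Priyanka, A. Chatterjee, and S. Kalyani, "Maximizing qubit throughput under buffer decoherence and variability in generation," arXiv:2603.25482, version of March 2026.

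[2] T. Lattimore, A. György, and C. Szepesvári, "On learning the optimal waiting time," in *Proc. Algorithmic Learning Theory*, 2014.

[3] S. Cayci, A. Eryilmaz, and R. Srikant, "Continuous-time multi-armed bandits with controlled restarts," arXiv:2007.00081, 2020.

[4] N. Cesa-Bianchi, R. Colomboni, and M. Kasy, "Adaptive maximization of social welfare," *Econometrica*, 2025.

[5] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Mathematics of Operations Research*, vol. 31, no. 3, 2006.

[6] I. Lau and J. Scarlett, "Sequential 1-bit mean estimation with near-optimal sample complexity," in *Proc. AISTATS*, 2026, arXiv:2509.21940.

[7] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796, 2026.

[8] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Regret minimization for reserve prices in second-price auctions," *IEEE Transactions on Information Theory*, vol. 61, no. 1, 2015.

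[9] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, vol. 59, no. 11, 2013.

[10] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. Conference on Learning Theory*, 2009.
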